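# Network utility maximization by local exchanges: nearly tight round bounds in terms of norms and sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the worst-case number of rounds needed to maximize the utility of a network whose participants exchange messages, of any length, only with their neighbours. For $p,q\in[1,2]$, Pasechnyuk's estimate for the fast gradient method is of order $N=R_pR_q\|C\|_{p,q}/\varepsilon$. Here $C$ is the routing matrix, and $R_p$, $R_q$ bound the optimal rates and prices. We show that the true order is $N^{pq/(p+q)}$, and that the same exponent applies to his estimate for strongly concave utilities. For $p=q=2$, the sparsity estimate $nnz(C)^{1/2}R_pR_q/\varepsilon$ becomes $\min\{nnz(C)^{1/3}(R_pR_q/\varepsilon)^{2/3},\,nnz(C)\}$. The lower bounds hold for randomized protocols. A deterministic method that never overloads a connection matches them, up to logarithms of the network size and of the ratio of the initial gap to $\varepsilon$. On every fixed network, this method is also nearly optimal among overload-free protocols, for any family of instances closed under freezing rates.

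## 1 Introduction

The participants of a computer network choose their transmission rates from information that travels one hop at a time. When rate control is posed as maximization of a total utility [2], a basic cost is therefore the number of rounds of exchange between neighbours.

Fast gradient methods for the dual problem are the standard way to reduce this cost [1, 3]. Pasechnyuk [1] measures rates in the $\ell_p$ norm and prices in the $\ell_q$ norm, with $p,q\in[1,2]$. He gives an estimate of order $N=R_pR_q\|C\|_{p,q}/\varepsilon$ and an analogue for strongly concave utilities. In the Euclidean case he deduces a square-root dependence on the number of nonzero entries of $C$.

Earlier work does not decide whether these estimates are sharp. For positive linear programs and relative error $\delta$, local protocols need $\Omega(1/\delta)$ rounds [4], and $O(\delta^{-1}\log(n+m))$ rounds suffice [5]; see [6] for integer programs. In the present parameters, that upper bound is still linear in $N$. The lower bounds of [7, 8] concern Euclidean first-order methods, and [9] studies locality under strong convexity and smoothness. For matrix games on a simplex, the deterministic complexity in matrix–vector products is $\tilde\Theta(\varepsilon^{-2/3})$ [10, 11], but that model has a central processor which sees whole vectors.

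This paper finds the worst-case round complexity, up to logarithms, jointly in the norms and the sparsity. Message length and local computation are unrestricted. The linear dependence on $N$ turns out to be optimal only at $p=q=2$, and even there the square root of the sparsity can be replaced by a cube root. The upper bound rests on one observation: cutting the network costs roughly the payments made on the cut. A payment is a product of a rate and a price, and a thin random cut makes *both* factors small.

Several tools are borrowed. The lower bound uses indistinguishability on a line, as in [4, 7, 12]. The deterministic method is an additive Schwarz iteration [13] on a network decomposition [14]; decompositions were applied to linear programs in [5]. Our random partition combines exponential clocks [15] with weighting by a measure [16]. Comparing a local optimum with pieces of a global one is familiar from local search [17].

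The paper is organized as follows. Section 2 fixes the model and Section 3 proves the lower bound. Section 4 estimates the payments on a random boundary. Section 5 analyses the deterministic method and describes its protocol. Section 6 reduces the dependence on the network size to $\log\log n$, for $p>1$ and a zero starting point.

## 2 Problem statement

As in [1], a network has $n$ vertices and $m$ connections. Their relation is given by a matrix $C\in\{0,1\}^{m\times n}$, which we assume has no zero row or column. For capacities $b\ge0$ and continuous concave utilities $u_i:\mathbb R_+\to\mathbb R$, the problem is
$$U^*=\max\Big\{U(x)=\sum_i u_i(x_i):\ x\ge0,\ Cx\le b\Big\}.$$

We assume that there are optimal rates $x^*$ and prices $\lambda^*\ge0$. This means that $x^*$ is feasible, $\langle\lambda^*,b-Cx^*\rangle=0$, and $x_i^*$ maximizes $u_i(t)-c_it$ over $t\ge0$, where $c=C^\top\lambda^*$. Hence
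$$D_i(t)=u_i(x_i^*)-u_i(t)-c_i(x_i^*-t)\ge0,$$
and every $x\ge0$ satisfies
$$U^*-U(x)=\sum_iD_i(x_i)+\langle\lambda^*,b-Cx\rangle. \tag{1}$$

Fix $p,q\in[1,2]$, with conjugate exponents $p^*,q^*$, and an accuracy $\varepsilon>0$. An instance is *admissible* if
$$\|\lambda^*\|_q\le R_q,\qquad \|C\|_{p,q}=\max_{\|x\|_p=\|\lambda\|_q=1}\langle\lambda,Cx\rangle\le\sigma,\qquad nnz(C)\le s,$$
and it belongs to the case under consideration:

- **(A)** $\|x^*-x^0\|_p\le R_p$ for a given $x^0\ge0$. We put $R=R_p$.
- **(B)** $U$ is $\mu$-strongly concave in the $\ell_p$ norm. We put $R=\sqrt{\varepsilon/\mu}$.

Write $\rho=RR_q/\varepsilon$ and $N=\rho\sigma$. Both estimates of [1, Theorem 1] are then of order $N$. (The second is printed with $\sqrt{R_qR_p}$ in place of $R_q$; we use the form that its proof yields.)

A vector $\hat x\ge0$ is an *$\varepsilon$-solution* if
$$U^*-U(\hat x)\le\varepsilon,\qquad \|(C\hat x-b)_+\|_{q^*}\le\frac{\varepsilon}{4R_q}.$$
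In [1] the residual is stated in the $\ell_q$ norm, which is a stronger requirement. Theorems 1 and 2 hold under either convention.

Communication takes place in the bipartite graph that joins vertex $i$ to connection $j$ when $C_{ji}=1$. All distances refer to this graph, and a *node* is a vertex or a connection. The matrix and the numerical parameters are public. Initially only vertex $i$ knows $u_i$, and only connection $j$ knows $b_j$.

In one round, each node may send arbitrary messages to its neighbours. Shared random bits are allowed. Thus the rate output by a vertex after $T$ rounds depends only on these bits and on the data within distance $T$.

The complexity will be expressed through
$$a=\frac1p+\frac1q\in[1,2],\qquad \gamma=1-\frac1{\max\{p,q\}}\in\Big[0,\frac12\Big],$$
$$T_*=\min\Big\{(\rho\sigma)^{1/a},\ (\rho s^\gamma)^{1/(a+\gamma)},\ s\Big\}. \tag{2}$$

## 3 Lower bound

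Consider a line network with groups $0,\dots,L$ of $k$ vertices each, and bundles $1,\dots,L$ of $l$ connections each. Every connection of bundle $j$ is related to all vertices of groups $j-1$ and $j$. Then $nnz(C)=2klL$.

Put $h=k^{1/p^*}l^{1/q^*}$. If $X_g$ is the total rate of group $g$ and $\Lambda_j$ is the total price of bundle $j$, then
$$\langle\lambda,Cx\rangle=\sum_j\Lambda_j(X_{j-1}+X_j)\le2\|\Lambda\|_q\|X\|_p\le2h\|\lambda\|_q\|x\|_p.$$
Therefore $\|C\|_{p,q}\le2h$.

**Lemma 1.** *Suppose that $\rho hL^{-a}>72$. The line network carries two instances with quadratic utilities such that:*

1. *they differ only in the utilities of group $0$;*
2. *in both, $\|x^*\|_p\le R$, $\|\lambda^*\|_q\le R_q$, and $U$ is $(24\varepsilon/R^2)$-strongly concave in $\ell_p$;*
3. *no value of the total rate of group $L$ occurs in $\varepsilon$-solutions of both.*

*Proof.* Set
$$v=\frac R2k^{1/p^*}L^{-1/p},\qquad \pi=\frac{2R_q}3l^{1/q^*}L^{-1/q},\qquad \nu=\frac{\pi}{2vL}.$$
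Then $\pi v=\varepsilon\rho hL^{-a}/3>24\varepsilon$. Let every capacity be $2v$. For each sign define
$$X_g^\pm=v\big(1\pm(-1)^g\big),\qquad \Lambda_j^\pm=\pi\mp(-1)^j\nu v(L+1-j)\quad(1\le j\le L),$$
and put $\Lambda_0^\pm=\Lambda_{L+1}^\pm=0$. Note that $\Lambda_j^\pm\in[\pi/2,3\pi/2]$ for $1\le j\le L$. A vertex of group $g$ receives the utility
$$\alpha_g^\pm t-\frac{k\nu}2t^2,\qquad \alpha_g^\pm=\nu X_g^\pm+\Lambda_g^\pm+\Lambda_{g+1}^\pm.$$
Substitution gives $\alpha_g^\pm=\nu v+2\pi$ for $0<g<L$, and $\alpha_L^\pm=\nu v+\pi$. This proves the first claim.

Give each vertex of group $g$ the rate $X_g^\pm/k$, and each connection of bundle $j$ the price $\Lambda_j^\pm/l$. All connections are saturated, and each marginal utility equals the total price paid by its vertex. These rates and prices are therefore optimal.

At most $L$ groups have a nonzero rate, so
$$\|x^*\|_p\le(kL)^{1/p}\frac{2v}k=R,\qquad \|\lambda^*\|_q\le(lL)^{1/q}\frac{3\pi}{2l}=R_q.$$
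Since $n\le2kL$, the modulus of strong concavity in $\ell_p$ is at least
$$k\nu(2kL)^{1-2/p}=2^{2-2/p}\frac{\pi v}{R^2}\ge\frac{24\varepsilon}{R^2}.$$

Now take an $\varepsilon$-solution $\hat x$ of either instance, and let $e_g=\hat X_g-X_g^\pm$. Hölder's inequality gives $\langle\lambda^*,(C\hat x-b)_+\rangle\le\varepsilon/4$. Add twice this quantity to (1), and use the Cauchy–Schwarz inequality within each group. We obtain
$$\frac\nu2\sum_{g=0}^Le_g^2+\frac\pi2\sum_{j=1}^L|e_{j-1}+e_j|\le\frac{3\varepsilon}2<\frac{\pi v}{16}. \tag{3}$$
In particular, the second sum is less than $v/2$. If $|e_L|\ge v$, it follows that $|e_g|\ge v/2$ for every $g$. The first term of (3) is then at least $\nu Lv^2/8=\pi v/16$, a contradiction.

Thus $|\hat X_L-X_L^\pm|<v$. Since $|X_L^+-X_L^-|=2v$, the third claim follows. ∎

**Theorem 1.** *Let $\sigma\ge2$ and $T_*\ge250$. Consider case (A) with $x^0=0$, or case (B). Any protocol that finds an $\varepsilon$-solution of every admissible instance with probability greater than $1/2$ needs at least $T_*/250$ rounds.*

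*Proof.* Put $L=\lfloor T_*/250\rfloor$ and
$$W=\Big\lfloor\min\big\{(\sigma/2)^{1/\gamma},\ s/(2L)\big\}\Big\rfloor\ge1,$$
with $W=1$ if $\gamma=0$. Take $(k,l)=(W,1)$ if $p\ge q$, and $(k,l)=(1,W)$ otherwise. Then $h=W^\gamma$, $2h\le\sigma$ and $2klL\le s$. Since $\gamma\le1/2$, we also have $h\ge\frac13\min\{\sigma,(s/L)^\gamma\}$. By (2),
$$\rho hL^{-a}\ge\tfrac13(T_*/L)^a\ge\tfrac{250}3>72.$$

The two instances of Lemma 1 are admissible in both cases. Groups $0$ and $L$ are at distance $2L\ge T_*/250$. With fewer than $2L$ rounds, the output of group $L$ has the same distribution in both instances. The two success probabilities then sum to at most one. ∎

The same obstruction occurs inside every network of large diameter.

**Corollary 1.** *Fix any network with $\|C\|_{p,q}\le\sigma$ and $nnz(C)\le s$, and let $\Delta$ be the largest finite distance between two of its vertices. Let $\rho^{1/a}\ge75$. In either case of Theorem 1, success probability greater than $1/2$ on this network requires at least $\min\{\rho^{1/a}/75,\Delta\}$ rounds.*

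*Proof.* We may assume $\Delta>0$. Let $L=\min\{\lfloor\rho^{1/a}/75\rfloor,\Delta/2\}$, and choose a shortest path between two vertices at distance $2L$. This path is induced, so we can place on it the instances of Lemma 1 with $k=l=1$.

Give the other connections large capacities, and the other vertices the utility $-Kt^2$. Their optimal prices and rates are zero. For large $K$, the total utility is $(\varepsilon/R^2)$-strongly concave in $\ell_p$.

Setting the other rates to zero neither lowers the utility nor raises a load. Hence an $\varepsilon$-solution restricts to an $\varepsilon$-solution on the path, and the preceding argument applies. ∎

Omitting the trivial term $s$, the quantity (2) takes the following values.

| $(p,q)$ | $T_*$ |
|---|---|
| $(2,2)$ | $\min\{N,\ \rho^{2/3}s^{1/3}\}$ |
| $(1,2)$ or $(2,1)$ | $\min\{N^{2/3},\ \rho^{1/2}s^{1/4}\}$ |
| $(1,1)$ | $\rho^{1/2}$ |

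For $p=q=2$ and $s\ge\rho\sigma^3$, the fast gradient method is thus optimal up to a constant factor, even against protocols with unlimited messages. We next show that the smaller values in the table are attainable up to logarithms.

## 4 Random boundaries

Give the vertices positive masses $w_i$ with $\sum_iw_i\le1$. Fix $r_0\ge1$ and $\eta,\theta\in(0,1]$. A connection is *heavy* if the vertices within distance $r_0$ of it have total mass at least $\eta$. Otherwise it is *light*. Put
$$\beta=\theta/100,\qquad r_1=r_0+\beta^{-1}\ln(2/\eta),\qquad \psi(t)=\big(e^{-\beta t}-e^{-\beta r_1}\big)_+.$$

Each vertex $i$ draws an independent standard exponential variable $E_i$. A vertex $v$ then selects the centre $i$ that minimizes
$$\frac{E_i}{w_i\,\psi(\operatorname{dist}(i,v))}.$$
Vertices with the same centre form a *part*. Each part lies within distance $r_1$ of its centre.

**Lemma 2.** *For a heavy connection $j$, all vertices within distance $5$ of $j$ lie in one part with probability at least $1-\theta/5$.*

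*Proof.* Let $w_i^-$ and $w_i^+$ be the minimum and maximum of $w_i\psi(\operatorname{dist}(i,v))$ over the nodes $v$ within distance $5$ of $j$. Put $W^\pm=\sum_iw_i^\pm$.

If $E_i/w_i^-<E_k/w_k^+$ for all $k\ne i$, then all the vertices in question select $i$. These events are disjoint, and the $i$-th has probability at least $w_i^-/W^+$. The failure probability is therefore at most $(W^+-W^-)/W^+$.

Since $\psi(t)-\psi(t+10)\le10\beta(\psi(t)+e^{-\beta r_1})$, we have
$$W^+-W^-\le10\beta\,(W^++e^{-\beta r_1}).$$
Heaviness gives $W^+\ge\eta\psi(r_0)=(2-\eta)e^{-\beta r_1}\ge e^{-\beta r_1}$. Hence the failure probability is at most $20\beta=\theta/5$. ∎

A connection is *split* if its vertices lie in more than one part. The *boundary* $B$ consists of all vertices of split heavy connections. For a vector $z$, let $z_B$ agree with $z$ on $B$ and vanish elsewhere.

**Lemma 3.** *Fix $f,z\in\mathbb R_+^n$. With probability at least $1/5$, both of the following hold:*
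$$\sum_{i\in B}f_i\le\theta\sum_if_i,\qquad \langle\lambda^*,Cz_B\rangle\le\theta^a\min\{\sigma,(\theta s)^\gamma\}\,R_q\|z\|_p.$$

*Proof.* Let $B'$ be the set of connections related to a vertex of $B$. Fix a node $v$. It can belong to $B\cup B'$ only if some heavy connection within distance $2$ of it is split.

If there are heavy connections within that distance, fix one of them, $j$. The vertices of all of them are within distance $5$ of $j$. Lemma 2 thus gives $\Pr(v\in B\cup B')\le\theta/5$.

Apply Markov's inequality to the four quantities
$$\sum_{i\in B}f_i,\qquad \|z_B\|_p^p,\qquad \|\lambda^*_{B'}\|_q^q,\qquad \sum_{i\in B}\sum_jC_{ji}.$$
With probability at least $1/5$, each is at most $\theta$ times the corresponding total over the network.

The submatrix $C'$ with rows $B'$ and columns $B$ has $\|C'\|_{p,q}\le\sigma$. With $e=\max\{p,q\}$, Hölder's inequality over its entries also gives
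$$\langle\lambda,C'x\rangle\le nnz(C')^\gamma\|\lambda\|_e\|x\|_e\le(\theta s)^\gamma\|\lambda\|_q\|x\|_p.$$
Apply these two bounds to $\lambda^*_{B'}$ and $z_B$. ∎

## 5 Local re-optimization

### 5.1 Theoretical guarantees

Fix an integer overlap $r\ge1$ and put $d=2r+2$. We colour the vertices by ball growing, as in [14].

At the start of a colour, all uncoloured vertices are available. Pick an available centre. Take the least $t\ge0$ for which its ball of radius $(t+1)d$ contains at most twice as many available vertices as its ball of radius $td$. Then $t\le\log_2n$. The available vertices of the smaller ball form a cluster of the current colour, and all vertices of the larger ball become unavailable. Repeat until no vertex is available.

Each colour takes at least half of the uncoloured vertices. We thus obtain colour classes $K_1,\dots,K_\chi$ with $\chi\le1+\log_2n$.

A *patch* is the set of vertices within distance $r$ of a cluster. It lies within distance $O(r\log2n)$ of the centre. Clusters of one colour are more than $d$ apart, so their patches share no connection. Let $S_k$ be the union of the patches of colour $k$.

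In case (A), the starting point enters through the convex penalties
$$\varphi_i(t)=\frac\varepsilon8\Big(\frac{(x_i^0-t)_+}{R}\Big)^p.$$
They vanish on $\mathbb R_+$ when $x^0=0$. In case (B), put $\varphi_i=0$. Define
$$F(x)=U(x)-\sum_i\varphi_i(x_i),\qquad G(x)=U^*-F(x),\qquad G_0=G(0).$$

> **Algorithm 1. Local re-optimization**
>
> **Require:** overlap $r$.
> 1. Set $x=0$ and repeat the following sweep.
> 2. For every colour $k$ in parallel, find a maximizer $x^{(k)}$ of $F$ among the feasible vectors that agree with $x$ outside $S_k$.
> 3. Set $x\leftarrow\frac1\chi\sum_kx^{(k)}$.

Step 2 separates over the patches of each colour, so a sweep takes $O(r\log2n)$ rounds. Every iterate is feasible.

For a feasible $x$ and a set $W$ of vertices, let $g(W)\ge0$ be the largest increase of $F$ obtainable by a feasible change of the rates in $W$. By concavity, the next iterate $x^+$ satisfies
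$$G(x^+)\le G(x)-\frac1\chi\sum_kg(S_k). \tag{4}$$

**Lemma 4.** *Let $r\ge10^4(1+T_*)\ln2n$. For an admissible instance and any feasible $x$,*
$$\sum_kg(S_k)\ge\frac{G(x)}2-\frac\varepsilon4.$$

*Proof.* Write $G=G(x)$, $z=(x^*-x)_+$ and $f_i=D_i(x_i)+\varphi_i(x_i)$. By (1), $\sum_if_i\le G$. We first check that
$$\|z\|_p\le R(2+8G/\varepsilon). \tag{5}$$
In case (A), $z\le(x^*-x^0)_++(x^0-x)_+$, so $\|z\|_p\le R+R(8G/\varepsilon)^{1/p}$. In case (B), strong concavity gives $\|z\|_p\le\sqrt{2G/\mu}=R\sqrt{2G/\varepsilon}$. Both bounds imply (5).

Suppose that $T_*<s$. Use the partition of Section 4 with
$$w_i=\eta=\frac1n,\qquad r_0=1,\qquad \theta=\frac1{32(1+T_*)}.$$
All connections are heavy, and the parts have diameter at most $2r_1\le r$. Since $T_*$ equals one of the first two terms of (2),
$$\theta^a\min\{\sigma,(\theta s)^\gamma\}\,\rho\le\frac1{32}.$$
By Lemma 3 and (5), there is a partition with
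$$\sum_{i\in B}f_i+\langle\lambda^*,Cz_B\rangle\le\frac G{32}+\frac\varepsilon{16}+\frac G4. \tag{6}$$
If $T_*=s$, take the connected components as parts instead. Their diameters are at most $s\le r$, and $B$ is empty, so (6) holds again.

Define $y_i=\min\{x_i,x_i^*\}$ for $i\in B$, and $y_i=x_i^*$ otherwise. Where $y_i\ne x_i^*$, we have $i\in B$, $y_i=x_i$ and
$$u_i(x_i^*)-u_i(y_i)+\varphi_i(y_i)=f_i+c_iz_i.$$
Also $\sum_i\varphi_i(x_i^*)\le\varepsilon/8$. Together with (6), this gives $G(y)\le G/2+\varepsilon/4$.

Replacing $x$ by $y$ on *any* collection of parts preserves feasibility. On a split connection, all vertices belong to $B$, so no rate increases. On any other connection, either no rate changes or all rates become at most those of $x^*$.

Assign each part to the colour of one of its vertices. A part assigned to colour $k$ lies in $S_k$, because its diameter is at most $r$. Since $F$ is separable,
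$$\sum_kg(S_k)\ge F(y)-F(x)=G-G(y)\ge\frac G2-\frac\varepsilon4.\qquad∎$$

**Theorem 2.** *In either case (A) or case (B), Algorithm 1 with $r=\lceil10^4(1+T_*)\ln2n\rceil$ reaches an exactly feasible $\varepsilon$-solution of every admissible instance within*
$$O\big((1+T_*)\log^3(2n)\,\log(2+G_0/\varepsilon)\big)$$
*rounds.*

*Proof.* By (4) and Lemma 4,
$$G(x^+)-\frac\varepsilon2\le\Big(1-\frac1{2\chi}\Big)\Big(G(x)-\frac\varepsilon2\Big).$$
After $O(\chi\log(2+G_0/\varepsilon))$ sweeps, $U^*-U(x)\le G(x)\le\varepsilon$. Each sweep takes $O(r\log2n)$ rounds. ∎

Theorems 1 and 2 match up to the displayed logarithms. If all nodes have bounded degree, then $\|C\|_{p,q}=O(1)$. Collecting all data of a component takes $O(\Delta+1)$ rounds. Hence Corollary 1 is tight up to the same logarithms on every network of bounded degree.

A protocol tailored to a particular network might still do much better than the worst-case bound. The next theorem compares Algorithm 1 with such protocols.

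Given an instance, a feasible $x$ and a set $W$ of vertices, *freezing* the vertices outside $W$ means subtracting their loads under $x$ from $b$ and replacing their utilities by zero. One family closed under freezing consists of all instances on a given network with $M$-Lipschitz concave utilities and capacities below given bounds. Another consists of all frozen copies of a single instance.

**Theorem 3.** *Let $\mathcal F$ be a family of instances on a fixed network, closed under freezing. Suppose that some randomized $T$-round protocol always returns feasible rates and has expected utility loss at most $\delta$ on every instance of $\mathcal F$. Run Algorithm 1 with $\varphi=0$ and $r=2T+4$. On every instance of $\mathcal F$, after $t$ sweeps of $O((T+1)\log2n)$ rounds each,*
$$U^*-U(x)\le(1-1/\chi)^tG_0+2\chi\delta.$$

*Proof.* Fix an instance and a feasible $x$. For a set $W$, freeze the other vertices and run the given protocol. Let $y^W$ equal its expected output on $W$, and $x$ elsewhere. This vector is feasible, and Jensen's inequality gives
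$$U(y^W)\ge U(x)+g(W)-\delta.$$
The coordinate $y_i^W$ depends on $W$ only through the vertices within distance $T+1$ of $i$.

Put $W_k=K_k\cup\dots\cup K_\chi$ and $W_{\chi+1}=\varnothing$. Fix $k$, and let
$$y=y^{W_k},\qquad y'=y^{W_{k+1}\cap S_k},\qquad d_i=\operatorname{dist}(i,K_k).$$
The sets $W_k$ and $W_{k+1}\cap S_k$ differ only at vertices with $d_i=0$ or $d_i>r$. Hence $y_i=y_i'$ whenever $T+1<d_i\le T+3$.

Let $z$ equal $y$ where $d_i\le T+3$, and $y'$ elsewhere. Let $z'$ be the opposite combination. The vertices of one connection either all have $d_i\le T+3$ or all have $d_i>T+1$. On each connection, therefore, $z$ and $z'$ each coincide with one of $y,y'$, so both are feasible.

Moreover, $z$ differs from $x$ only in $S_k$, and $z'$ only in $W_{k+1}$. From $U(z)+U(z')=U(y)+U(y')$ we get
$$g(S_k)+g(W_{k+1})\ge g(W_k)-2\delta.$$
Summing over $k$ gives
$$\sum_kg(S_k)\ge U^*-U(x)-2\chi\delta. \tag{7}$$
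Substitute this into (4) and iterate. ∎

Inequality (7) is also a lower bound valid on every network. Suppose that a feasible $x$ cannot be improved on any patch. Then every overload-free $T$-round protocol has expected loss at least $(U^*-U(x))/(2\chi)$ on some frozen copy of the instance.

### 5.2 Interpretation

The centre of each cluster acts as a local coordinator. It collects the utilities, current rates and spare capacities of its patch, solves the local problem, and returns a proposed rate to each vertex. Each vertex averages over the colours, using its current rate for a colour that made no proposal. When $\varphi=0$, the overlap is the only parameter, so no choice of norms has to be made.

Whole utility functions need not be transmitted. Suppose that $\varphi=0$ and the utilities are $M$-Lipschitz. Put $\bar b=\max_jb_j$ and $\zeta=\varepsilon/(16\chi nM)$. In each sweep, vertex $i$ reports its utility only at $x_i$ and at the points $x_i\pm2^t\zeta$, $t=0,1,\dots$, clipped to $[0,\bar b]$. The coordinators use the piecewise linear interpolants $\hat u_i\le u_i$.

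For every $y\in[0,\bar b]$,
$$\hat u_i\Big(\frac{x_i+y}2\Big)\ge\frac{u_i(x_i)+u_i(y)}2-M\zeta.$$
If $|y-x_i|<\zeta$, this follows from the Lipschitz bound. Otherwise a reported point lies between the midpoint and $y$, and it follows from concavity.

Colour $k$ therefore gains at least $g(S_k)/2-nM\zeta$. Lemma 4 now gives
$$G(x^+)-\frac{3\varepsilon}4\le\Big(1-\frac1{4\chi}\Big)\Big(G(x)-\frac{3\varepsilon}4\Big),$$
so Theorem 2 remains valid.

In a sweep, the connections first poll their vertices. Each node then exchanges $O(\log(2+\bar b/\zeta))$ numbers with at most $\chi$ coordinators. Counting a number once per hop, the total traffic is at most $nnz(C)+(n+m)(1+T_*)$ up to logarithmic factors. The corresponding estimate for the fast gradient protocol is of order $nnz(C)\,N$. Our traffic is uneven, however, and edges near a coordinator may carry long messages.

## 6 Randomized re-optimization

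### 6.1 Theoretical guarantees

The estimate of [1] contains no explicit dependence on $n$, whereas Theorem 2 contains powers of $\log n$. We now almost remove this dependence, by using the overload that an $\varepsilon$-solution permits.

Assume case (A) with $x^0=0$, $p>1$, $a>1$ and $N\ge2$. Rescale rates and utilities so that $R_p=R_q=1$. Then $N=\sigma/\varepsilon$.

Each vertex computes a cap $\bar x_i$ that maximizes $u_i(t)-\varepsilon t^p/8$ over $t\ge0$. Put $x^\circ=\min\{x^*,\bar x\}$. The definition of the caps gives
$$U(x^\circ)\ge U^*-\varepsilon/8. \tag{8}$$

If $\bar x_i>x_i^*$, the left derivative of $u_i$ at $\bar x_i$ lies between $\varepsilon\bar x_i^{\,p-1}/8$ and $c_i$. Since $\|c\|_{p^*}\le\sigma$, it follows that $\|\bar x\|_p^p\le1+(8N)^{p^*}$. We may thus use the partition of Section 4 with
$$Z=2+(8N)^{p^*},\quad w_i=\frac{\bar x_i^{\,p}+1/n}{Z},\quad \eta=(4NZ^{1/p})^{-2/(a-1)},\quad \theta=\frac{N^{-1/a}}8.$$
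For $q=1$, take $r_0=1$. For $q>1$, put
$$\tau=\frac{q^*}p>1,\qquad \omega=\frac{1+\tau}2,\qquad J=\lceil\log_\omega\log_2(nZ)\rceil,\qquad r_0=2J+3.$$

> **Algorithm 2. Randomized re-optimization**
>
> 1. Compute the caps and identify the heavy connections. Set $x=0$ and repeat the following sweep.
> 2. Draw a fresh partition, with boundary $B$.
> 3. Replace $x$ by a maximizer of $U(y)$ subject to $0\le y\le\bar x$, to $y_i\le x_i$ for $i\in B$, and to the constraints of the unsplit heavy connections.

Step 3 separates over the parts, so a sweep takes $O(r_1)$ rounds. The utility never decreases. No heavy connection is ever overloaded, since the rates on a split one can only fall. The light connections are ignored, which the next lemma justifies.

**Lemma 5.** *The restriction of $C\bar x$ to the light connections has $\ell_{q^*}$ norm at most $\varepsilon/4$.*

*Proof.* It suffices to bound this norm by $\sigma Z^{1/p}\eta^{(a-1)/2}$, which equals $\varepsilon/4$. If $q=1$, each light connection has load at most $\sigma(Z\eta)^{1/p}$. As $1/p=a-1$, the bound follows.

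Let $q>1$. We remove vertices in stages, always removing all connections of a removed vertex. In particular, every remaining connection keeps all its vertices.

While a light connection remains, choose one of its vertices, $i$. Let $M_t$ be the mass of the remaining vertices within distance $2t$ of $i$ in the original graph. Then $M_0\ge1/(nZ)$ and $M_{J+1}<\eta\le1/2$.

Some $t\le J$ satisfies $M_{t+1}^\omega\le M_t$. Otherwise we would have $M_J\ge(nZ)^{-\omega^{-J}}\ge1/2$. Remove the vertices counted in $M_t$, together with their connections.

All vertices of the connections removed at this stage are counted in $M_{t+1}$. Summing over these connections,
$$\sum_j(C\bar x)_j^{q^*}\le\sigma^{q^*}(ZM_{t+1})^\tau\le\sigma^{q^*}Z^\tau\eta^{(\tau-1)/2}M_t.$$
The removed masses $M_t$ add up to at most one over all stages. Sum over the stages, take the $q^*$-th root, and use $(\tau-1)/q^*=a-1$. ∎

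**Theorem 4.** *Let $p\in(1,2]$, $q\in[1,2]$, $(p,q)\ne(2,2)$ and $N\ge2$. For every admissible instance in case (A) with $x^0=0$, Algorithm 2 reaches an $\varepsilon$-solution with probability at least $2/3$ within*
$$O\Big(\big(N^{pq/(p+q)}\log N+\log\log(n+2)\big)\log(2+G_0/\varepsilon)\Big)$$
*rounds. The constant depends only on $p$ and $q$. For $q=1$, the term $\log\log(n+2)$ can be omitted.*

*Proof.* By Lemma 5, every iterate satisfies the residual condition. Writing $G=U^*-U(x)$, identity (1) therefore gives $\sum_iD_i(x_i)\le G+\varepsilon/4$.

Let $y_i=\min\{x_i,x_i^\circ\}$ on $B$, and $y_i=x_i^\circ$ elsewhere. This vector is allowed in Step 3. By (8) and the inequality $u_i(x_i^\circ)-u_i(x_i)\le D_i(x_i)+c_ix_i^*$,
$$U^*-U(y)\le\frac\varepsilon8+\sum_{i\in B}D_i(x_i)+\langle\lambda^*,Cx_B^*\rangle.$$
By Lemma 3, with conditional probability at least $1/5$ the right-hand side is at most
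$$\frac\varepsilon8+\theta\Big(G+\frac\varepsilon4\Big)+\theta^a\sigma\le\frac G8+\frac{9\varepsilon}{32}.$$

Thus, while $G>\varepsilon$, each sweep at least halves $G$ with probability at least $1/5$, and no sweep increases it. The expected number of sweeps until $G\le\varepsilon$ is $O(\log(2+G_0/\varepsilon))$. Markov's inequality gives the stated probability.

Finally, $r_1=r_0+O(N^{1/a}\log N)$. Here $r_0=O(\log N+\log\log(n+2))$, and $r_0=1$ when $q=1$. ∎

### 6.2 Interpretation

A connection is light when little traffic is requested anywhere near it. Lemma 5 says that all such connections together cannot be seriously overloaded. The remaining connections lie near concentrations of demand, and the weighted clocks favour coordinators there. This protocol needs no advance knowledge of the matrix beyond $n$, $\sigma$ and the neighbours of each node.

## Conclusion

For local protocols with unrestricted messages and computation, the worst-case round complexity of network utility maximization is given by (2), up to logarithms of $n$ and $G_0/\varepsilon$. Both fast gradient estimates of [1] improve from $N$ to $N^{pq/(p+q)}$, and no further in terms of $N$ alone. In the Euclidean case, sparsity enters through its cube root. Local re-optimization attains these bounds without overloading a connection. Whether they can be attained with a single number per edge in each round remains open.
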